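\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\title{The Price of a Single Score in Sequential Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the sequential detection of a mean shift in an unknown subset of $N$ normal data streams. The mixture likelihood ratio and sparsity likelihood stopping rules apply one score function to every stream and add up the results. We ask how close any rule of this form can come to the optimal detection delay at all levels of sparsity at once. When the logarithm of the average run length grows like $N^{\zeta}$, $0<\zeta<1$, the smallest worst-case ratio to the optimal delay is a constant $R_*$ that does not depend on $\zeta$. We characterize $R_*$, show that $9/7<R_*\leq 13/10$, and attain it by adding a third term to the sparsity likelihood score. We also find the exact trade-off between dense and very sparse changes. In particular, a score that is optimal for very sparse changes loses an unbounded factor on weak dense ones. With $m$ scores run in parallel the best ratio is $1+[1+o(1)](\log m)^2/(4m^2)$, so no fixed number of scores is optimal.
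\end{abstract}

\section{Introduction}

Suppose that $N$ data streams are monitored together, and that at an unknown time $\nu$ the means of $V$ of them move by an amount $\Delta$. We want a stopping rule that reacts soon after $\nu$ and whose average run length (ARL) without a change is at least $\gamma$. Since $V$ is unknown, the rule should be fast whether the change is sparse or dense. A common design computes a p-value for each stream over a recent window, transforms it by a score function, and stops when the sum of the scores is large. We call this a \emph{score rule}.

Xie and Siegmund \cite{XS13} took the score from a mixture likelihood ratio. Chan \cite{Chan17} modified it and developed an optimality theory for $\log\gamma\sim N^{\zeta}$. His rule has delay tending to 1 for large $V$, the optimal constant in a middle domain where the delay is of order $\log N$, and the optimal exponent of $N$ for small $V$.

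Hu, Huang, Chen and Chan \cite{Hu} introduced the sparsity likelihood (SL) score for fixed-sample problems. Huang \cite{Huang} built a stopping rule on it and gave the constant $2\Delta^{-2}V^{-1}\log\gamma$ for the delay under extreme sparsity. These results suggest that one well chosen score is optimal at every level of sparsity. In the dense domain, however, they concern changes so strong that even an inefficient score detects them.

Other procedures combine several statistics. Examples are \cite{EH19,LGS21} for fixed samples, \cite{CWS22} for online detection and \cite{BPS26} for sequential testing, all with guarantees on the order of magnitude. Gong, Kipnis and Xie \cite{GKX24} used higher criticism, a maximum over many thresholds, to reach the constant of \cite{Chan17} in a setting that corresponds to $\zeta=0$. The numerical studies in \cite{HK26,CABT26} find that the best of the rules compared changes with the sparsity. It has been known since Birnbaum \cite{Bir54} that no way of combining p-values is uniformly most powerful, but this does not rule out first-order optimality. We know of no earlier delay bound that holds for all score functions and separates score rules from general stopping rules.

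In this work we determine the loss exactly. The best worst-case ratio of the delay of a score rule to the optimal delay is a constant $R_*\in(9/7,13/10]$. If a score rule has ratio $b\in(1,2]$ for very sparse changes, then its ratio for weak dense changes is at least $b/(2\sqrt{b-1})$, and this curve is attained. The conflict is present for fixed $\Delta$ too. Any score rule with the extreme-sparsity delay of \cite{Huang} has delay tending to infinity on certain changes that can be detected from one observation per stream. Finally we obtain the sharp rate at which the loss disappears as more scores are used.

The lower bounds come from a convexity property: a sum of scores that detects several alternatives also has non-negligible power against their mixtures, and a mixture carries less information. Additive decoding metrics for compound channels are limited by convexity in a similar way, see \cite{CN95,AZ10}. The Hilbert norm of a normal mixture, and its minimization over a convex set, are tools of Ingster and Suslina \cite{IS03}.

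The paper is organized as follows. Section \ref{model} gives the model. Section \ref{lower} states the lower bounds, and Section \ref{upper} constructs scores that attain them. Section \ref{num} evaluates $R_*$. Section \ref{ext} treats several scores. The theorems are proved in the appendices.

\section{Model and assumption}\label{model}

The observations $X^n_t$, $1\leq n\leq N$, $t\geq1$, are independent, with
\begin{equation}
X^n_t\sim N(\mu^n_t,1),\qquad \mu^n_t=\sigma_n\Delta\mathbf 1_{\{t\geq\nu,\,n\in\mathcal N\}},
\end{equation}
where $\Delta>0$ and $\sigma_n\in\{-1,1\}$. Rules based on two-sided p-values ignore the signs $\sigma_n$. We leave the signs arbitrary so that their competitors cannot profit from a common sign either. Let $ARL(T)=E_\infty T$ and
\begin{equation}
D_N^{(V)}(T)=\sup_{\nu\geq1}\ \max_{\#\mathcal N=V,\ \sigma}E_{\nu,\mathcal N,\sigma}(T-\nu+1\mid T\geq\nu).
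\end{equation}
The rule $T$, the number $V\in\{1,\ldots,N\}$ and the shift $\Delta$ may vary with $N$. Throughout, as $N\to\infty$,
\begin{equation}\label{ass}
L:=\log\gamma\sim N^\zeta\ \mbox{ for some }0<\zeta<1,\qquad |\log\Delta|=O(\log N).
\end{equation}

Put $\omega=\log(N/L)$, $v=\max\{\log(V/L),0\}$ and
\begin{equation}
\psi(V)=\begin{cases}
\arcsinh(\sqrt{NL}/V),&\mbox{if }V\geq N^{1/4}L^{3/4},\\
(\sqrt\omega-\sqrt v)^2+L/V,&\mbox{if }V<N^{1/4}L^{3/4}.
\end{cases}
\end{equation}
We call the sequence $(V,\Delta)$ \emph{regular} if $\Delta^{-2}\psi(V)\to\infty$. Theorems \ref{t1} and \ref{t4} show that the optimal delay is then asymptotic to $2\Delta^{-2}\psi(V)$. Regularity only excludes bounded delays, for which rounding to an integer matters. We say that $T$ has \emph{ratio at most $a$} along a regular sequence if
\[
D_N^{(V)}(T)\leq[a+o(1)]\,2\Delta^{-2}\psi(V).
\]
Let $R(T)\leq\infty$ be the smallest $a$ for which this holds along every regular sequence. A regular sequence is \emph{dense} if $V/\sqrt{NL}\to\infty$. It is \emph{very sparse} if $V/\log N\to\infty$ and $V=o(L/\log N)$.

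For $1\leq s\leq t$ let $k=t-s+1$ and $Z^n_{st}=k^{-1/2}\sum_{i=s}^tX^n_i$. A \emph{score rule} is a rule of the form
\begin{equation}\label{score}
T=\inf\Big\{t:\sum_{n=1}^Ng(Z^n_{st})\geq C_k\mbox{ for some }k=t-s+1\in\mathcal K\Big\}.
\end{equation}
The measurable function $g:\mathbb R\to\mathbb R$, the window sizes $\mathcal K$ and the thresholds $C_k$ are arbitrary and may depend on $N$ and $\gamma$. This class contains the mixture rules of \cite{XS13,Chan17}, the SL rule with any parameters, Fisher's combination, sums of hard or soft thresholded squares, and the maximum over streams (take $g$ to be an indicator). It does not contain higher criticism or the sum of CUSUMs of Mei \cite{Mei10}.

\section{Detection delay lower bound}\label{lower}

We begin with the benchmark. It applies to every stopping rule, including those that use $V$ and $\Delta$.

\begin{thm}\label{t1}
If $ARL(T)\geq\gamma$ and $(V,\Delta)$ is regular, then $D_N^{(V)}(T)\geq[1+o(1)]\,2\Delta^{-2}\psi(V)$.
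\end{thm}

For $V\sim N^{1-\beta}$ with $\frac{1-\zeta}2<\beta<1-\zeta$, the limit of $\psi(V)/\log N$ is the constant of \cite{CW15,Chan17}. For $V=o(L/\log N)$ we have $\psi(V)\sim L/V$, as in \cite{Huang}. We include a proof, by the method of \cite{Chan17}, because we need all $V$ and varying $\Delta$.

Score rules obey a larger bound. For $R>1$ define
\begin{equation}
K_R(x,y)=\frac{\sinh^2(R\sqrt{xy})}{\sinh x\,\sinh y},\qquad
\kappa(R)=\inf\sum_{i,j}w_iw_jK_R(x_i,x_j),
\end{equation}
where the infimum is over finite sets of points $x_i>0$ and probability vectors $(w_i)$. The function $\kappa(R)/R^2$ is an infimum of continuous increasing functions, so it is nondecreasing and upper semicontinuous. Together with the bounds in Section \ref{num}, this shows that
\begin{equation}\label{Rstar}
R_*=\min\{R>1:4(R-1)\kappa(R)\geq R^2\}
\end{equation}
exists.

\begin{thm}\label{t2}
Let $T$ be a score rule with $ARL(T)\geq\gamma$.

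{\rm (a)} $R(T)\geq R_*$.

{\rm (b)} If $T$ has ratio at most $b\in(1,2]$ along some very sparse sequence, and ratio at most $a$ along some dense sequence, then
\begin{equation}\label{front}
a\geq\frac b{2\sqrt{b-1}}.
\end{equation}

{\rm (c)} If $T$ has ratio at most $1$ along some very sparse sequence, then $R(T)=\infty$. Moreover, for all fixed $\Delta>0$ and $c>0$,
\[
D_N^{(V)}(T)\to\infty\quad\mbox{when }V\sim c\sqrt{N\log\gamma}.
\]
\end{thm}

The proof of (a) uses only one sequence $\Delta\to0$, which may decrease arbitrarily slowly and may be known to the designer of the rule. The loss is therefore due to the unknown sparsity.

\section{Optimal detection using a three-term sparsity likelihood score}\label{upper}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2$ under the standard normal law. For $x>0$ let
\[
u_x(z)=e^{-x}\cosh(\sqrt{2x}\,z)-1.
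\]
Then $1+u_x$ is the likelihood ratio of $\frac12N(\sqrt{2x},1)+\frac12N(-\sqrt{2x},1)$ to $N(0,1)$, and
\begin{equation}\label{inner}
\langle u_x,u_y\rangle=\cosh(2\sqrt{xy})-1=2\sinh^2\sqrt{xy}.
\end{equation}
Call $h$ a \emph{profile} if it is even and bounded below, with $\langle h,1\rangle=0$ and $\|h\|=1$. Write $H(x)=\langle h,u_x\rangle/\sqrt2$.

Fix a profile $h$ and $\delta>0$. For $p=2\Phi(-|z|)$ let
\[
f_1(p)=\frac1{p(2-\log p)^2}-\frac12,\qquad f_2(p)=\frac1{\sqrt p}-2,\qquad f_3(p)=h(z).
\]
Each integrates to zero over $(0,1)$, and the first two are those of \cite{Hu,Huang}. For $N$ large define
\begin{equation}\label{ell}
\ell(p)=\log\Big(1+\frac LNf_1(p)+\frac1{\log N}\sqrt{\frac LN}\,f_2(p)+\sqrt{\frac{2\delta L}N}\,f_3(p)\Big).
\end{equation}
The weight of $f_2$ has the same order as in \cite{Huang}. The weight of $f_1$ is larger, to handle $V$ of order $L/\log N$. The third term is new.

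Let $T_{h,\delta}$ be the score rule with $g(z)=\ell(2\Phi(-|z|))$ and with the windows of Lai \cite{Lai95},
\[
\mathcal K=\{1,\ldots,N\}\cup\{\lfloor N(1+1/N)^j\rfloor:j\geq1\}.
\]
All windows use the threshold
\begin{equation}\label{thr}
C_\gamma=\log\big(4\gamma\,\#\{k\in\mathcal K:k\leq2\gamma\}\big)=L+O(\log N).
\end{equation}
Under no change $\exp\sum_ng(Z^n_{st})$ has mean 1. The Markov and Bonferroni inequalities give $P_\infty(T_{h,\delta}<2\gamma)\leq\frac12$, and so $ARL(T_{h,\delta})\geq\gamma$.

The best profile is a projection. Let $\mathcal C_R$ be the closed convex hull of the functions $u_{Rx}/(\sqrt2\sinh x)$, $x>0$. By (\ref{inner}), its element $e_R$ of smallest norm has $\|e_R\|^2=\kappa(R)$, which is positive by (\ref{kap}) below. Put $h_R=e_R/\sqrt{\kappa(R)}$. The generating functions are even, centered, increasing in $|z|$ and at least $-R/\sqrt2$. Hence $h_R$ has a version that is a profile and is nondecreasing in $|z|$. Since $\langle e_R,e\rangle\geq\kappa(R)$ for all $e\in\mathcal C_R$, this profile satisfies
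\begin{equation}\label{proj}
H(Rx)\geq\sqrt{\kappa(R)}\,\sinh x\quad\mbox{for all }x>0.
\end{equation}

\begin{thm}\label{t3}
{\rm (a)} If $h=h_{R_*}$ and $\delta=R_*-1$, then $R(T_{h,\delta})=R_*$.

{\rm (b)} Let $h(z)=(z^2-1)/\sqrt2$ and $\delta=b-1$, with $1<b\leq2$. Then $T_{h,\delta}$ has ratio at most $b/(2\sqrt{b-1})$ along every dense sequence. Along every regular sequence with $\liminf\psi(V)/\log N>0$ it has ratio at most $b$, and ratio at most $1$ if also $L/V=o(\log N)$.

{\rm (c)} Let $\Delta$ be fixed, $h=u_{\Delta^2/2}/\|u_{\Delta^2/2}\|$ and $\delta=1$. If $V\sim c\sqrt{N\log\gamma}$ with $c\sinh(\Delta^2/2)>1$, then $D_N^{(V)}(T_{h,\delta})\to1$.
\end{thm}

Part (b) shows that (\ref{front}) is the exact trade-off. Its balanced point is $a=b=5/4$. Thus $5/4$ is the best ratio if attention is restricted to $V\sim N^{1-\beta}$ with $\beta\neq\frac{1-\zeta}2$, and the increase from $5/4$ to $R_*$ comes from $V$ of order $\sqrt{NL}$. Part (c) shows that, for large $c$, the changes in Theorem \ref{t2}(c) can be detected immediately.

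\section{Numerical value of the constant}\label{num}

We show here that
\begin{equation}\label{bounds}
9/7<R_*\leq13/10.
\end{equation}

For the lower bound take $R=9/7$, with weight $4/5$ on a point tending to $0$ and weight $1/5$ on the point $3$. Then
\[
\frac{\kappa(R)}{R^2}\leq\frac{16}{25}+\frac8{25}\cdot\frac3{\sinh3}+\frac1{25}\Big(\frac{\sinh3R}{R\sinh3}\Big)^2<0.871<\frac78=\frac1{4(R-1)}.
\]

For the upper bound write $\sinh^2(R\sqrt{xy})=\sum_{j\geq1}A_jx^jy^j$, with $A_j=(2R)^{2j}/[2(2j)!]$. The quadratic form defining $\kappa(R)$ equals $\sum_jA_jM_j^2$, where $M_j=\sum_iw_ix_i^j/\sinh x_i$. Suppose that $c_j\geq0$ and $\sum_{j\geq1}c_jx^j\geq\sinh x$ for all $x>0$. Then $\sum_jc_jM_j\geq1$, and the Cauchy--Schwarz inequality gives $1/\kappa(R)\leq\sum_jc_j^2/A_j$. With the Taylor coefficients of $\sinh x$ this becomes
\begin{equation}\label{kap}
1/\kappa(R)\leq(1-R^{-2})^{-1/2}-(1+R^{-2})^{-1/2}.
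\end{equation}
At $R=13/10$ the right side is below $0.773$. Adding $x^2(3-x)^2/60$ to $\sinh x$ changes $(c_2,c_3,c_4)$ from $(0,\frac16,0)$ to $(\frac3{20},\frac1{15},\frac1{60})$. Since $(A_2,A_3,A_4)=(R^4/3,\,2R^6/45,\,R^8/315)$, this lowers the sum by more than $0.074$. Hence $1/\kappa(R)<0.699<4(R-1)/R^2$, and (\ref{bounds}) follows.

\section{Extensions to several scores}\label{ext}

An \emph{$m$-score rule} is the minimum of $m$ rules of the form (\ref{score}), each with its own score, windows and thresholds. Running a chi-squared statistic, a thresholded sum and a maximum side by side gives a $3$-score rule. Let $R_m$ be the infimum of $R(T)$ over $m$-score rules with $ARL(T)\geq\gamma$, where $m$ stays fixed as $N\to\infty$. By Theorems \ref{t2} and \ref{t3}, $R_1=R_*$.

\begin{thm}\label{t4}
We have $R_m>1$ for every $m$, and
\[
R_m-1\sim\frac{(\log m)^2}{4m^2}\quad\mbox{as }m\to\infty.
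\]
\end{thm}

\appendices

\section{Proof of Theorem \ref{t1}}

We first collect notation and facts used in all the proofs. We write $\psi=\psi(V)$, and $C$ denotes a generic constant. To prove a limit it suffices to find, in every subsequence, a further subsequence along which it holds, so we pass to subsequences freely.

1. $P$ and $E$ refer to independent standard normal variables. $P^x$ and $E^x$ refer to the law with density $1+u_x$ with respect to $N(0,1)$. The likelihood ratio of $N(\pm\sqrt{2x},1)$ to $N(0,1)$ has $\alpha$th moment $e^{\alpha(\alpha-1)x}$. By $\cosh\geq1$ and by convexity,
\begin{equation}\label{mom}
u_x\geq-x,\qquad E(1+u_x)^\alpha\leq e^{\alpha(\alpha-1)x}\quad(\alpha\geq1).
\end{equation}

2. If $EU=0$, $U\geq-a$ with $0\leq a<1$, and $1<\alpha\leq2$, then Taylor's theorem gives
\begin{equation}\label{tay}
E(1+U)^\alpha\leq\exp\Big\{\frac{\alpha(\alpha-1)}{2(1-a)}EU^2\Big\}.
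\end{equation}

3. Under $P^{V,x}$, a uniformly chosen set of $V$ among the variables $Z^1,\ldots,Z^N$ have law $P^x$ and the others are standard normal, independently. Let $\epsilon=V/N$ and let $Q^{V,x}$ have density $1+\epsilon u_x$ with respect to $N(0,1)$. As $V$ is a mode of Binomial$(N,\epsilon)$,
\begin{equation}\label{iid}
P^{V,x}\leq(N+1)(Q^{V,x})^{\otimes N}.
\end{equation}

\medskip
{\sc Proof of Theorem \ref{t1}.} Fix $0<\eta<1$. Let $k=\lfloor2(1-\eta)\Delta^{-2}\psi\rfloor$ and $x=k\Delta^2/2\leq(1-\eta)\psi$. By (\ref{ass}), $\log k=O(\log N)$. Lemma 1 of \cite{Chan17}, which goes back to \cite{Lai95}, states that if $E_\infty T\geq\gamma$ then $P_\infty(T<s+k\mid T\geq s)\leq k/\gamma$ for some $s\geq1$.

Let the change occur at $s$, with $\mathcal N$ and $\sigma$ uniformly random. Put $Z^n=Z^n_{s,s+k-1}$ and
\[
\Lambda=\prod_{n=1}^N[1+\epsilon u_x(Z^n)],\qquad B=\{\log\Lambda>(1-\eta/2)L\}.
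\]
By (\ref{iid}), the likelihood ratio at time $s+k-1$, conditionally on $T\geq s$, is at most $(N+1)\Lambda$. The conditional probability of $\{T<s+k\}$ under the change is therefore at most
\[
(N+1)e^{(1-\eta/2)L}k/\gamma+P^{V,x}(B).
\]
The first term tends to zero. If $P^{V,x}(B)\to0$ then $D_N^{(V)}(T)\geq[1+o(1)]k$, which proves the theorem.

Case 1: $V\geq N^{1/4}L^{3/4}$. Here $\epsilon x\leq\epsilon\sinh\psi=\sqrt{L/N}\to0$, and
\[
\tfrac12N\epsilon^2\|u_x\|^2=L\sinh^2x/\sinh^2\psi\leq(1-\eta)^2L.
\]
By (\ref{mom})--(\ref{iid}), for $\alpha>1$ close to 1,
\[
P^{V,x}(B)\leq(N+1)E(\Lambda\mathbf 1_B)\leq(N+1)\exp\{(\alpha-1)L[\alpha(1-\eta)^2-1+\eta/2+o(1)]\}\to0.
\]

Case 2: $V<N^{1/4}L^{3/4}$. The product of the factors of $\Lambda$ over unaffected streams has mean 1, so it exceeds $e^{\eta L/4}$ with probability tending to zero. An affected stream adds at most $Y_n=\log\{1+\epsilon[1+u_x(Z^n)]\}\geq0$ to $\log\Lambda$. It suffices to show that
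\begin{equation}\label{Y}
\sum_{n\in\mathcal N}Y_n\leq(1-\eta)L+o_p(L).
\end{equation}
For $1<\alpha\leq2$ we have $\log(1+y)\leq y^{\alpha-1}/(\alpha-1)$. By (\ref{mom}) and $V\leq Le^v$,
\begin{equation}\label{EY}
VE^xY_n\leq(\alpha-1)^{-1}L\exp\{\alpha v-(\alpha-1)\omega+\alpha(\alpha-1)x\}.
\end{equation}
We may assume that $v/\omega\to\theta^2$ with $0\leq\theta\leq\frac12$, and that $x/\omega$ has a limit in $[0,\infty]$.

If $\theta>0$ then $\psi/\omega\to(1-\theta)^2$. With $\alpha=1/(1-\theta)$ the exponent in (\ref{EY}) is at most $[-\eta\theta+o(1)]\omega$. If $\theta=0$ and $\lim x/\omega<1$, the exponent tends to $-\infty$ for $\alpha$ close to 1. In both situations (\ref{Y}) follows from Markov's inequality.

If $\theta=0$ and $\lim x/\omega\geq1$, then $x\leq(1-\eta)(\omega+L/V)$ implies that $x=O(L/V)$, and that $x+\log\epsilon\leq(1-\eta)L/V$ for $N$ large. With $\xi_n$ the standard normal noise in $Z^n$,
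\[
Y_n\leq\log2+(x+\log\epsilon)^++\sqrt{2x}\,|\xi_n|.
\]
Since $V\sqrt x=O(L/\sqrt x)=o(L)$, we obtain (\ref{Y}).

\section{Proof of Theorem \ref{t2}}

The first lemma is the convexity property. It requires no moment or monotonicity condition on the score.

\begin{lem}\label{mix}
Fix a measurable $g:\mathbb R\to\mathbb R$ and a threshold $C_0$. Let $\pi(Q)$ be the probability that $\sum_{n=1}^Ng(Z^n)\geq C_0$ when the $Z^n$ are i.i.d.\ with law $Q$. If $\bar Q$ is a convex combination of $Q_1,\ldots,Q_l$, then
\[
\pi(\bar Q)\geq\prod_{j=1}^l\frac{\pi(Q_j)}N.
\]
\end{lem}

{\sc Proof.} Subtracting $C_0/N$ from $g$, we may take $C_0=0$. Place $g(Z^1),\ldots,g(Z^N)$ on a circle and let $1\leq n\leq N$. The sums over the $N$ arcs of length $n$ add up to $n$ times the total. When the total is nonnegative, so is the sum over some arc. Hence under $Q_j$ a sum of $n$ scores is nonnegative with probability at least $\pi(Q_j)/N$. This also holds for $n=0$.

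Now sample from $\bar Q$ by first drawing a label $j$ for each index. Given the labels, the sums over the $l$ label classes are independent. The total is nonnegative if all of them are, and the lemma follows.

\begin{lem}\label{nec}
Let $ARL(T)\geq\gamma$ and let $l$ be fixed. For $1\leq j\leq l$ let $(V_j,\Delta_j)$ satisfy (\ref{ass}), and let $y_j>0$ be a bounded sequence with $V_jy_j=o(N)$. Suppose that $D_N^{(V_j)}(T)\leq2\Delta_j^{-2}y_j$ for $N$ large when the shift is $\Delta_j$, and that
\[
\frac{V_iV_j}{NL}\sinh^2\sqrt{y_iy_j}\to J_{ij}<\infty.
\]

{\rm (a)} If $T$ is a score rule with ratio at most $b\in(1,2]$ along a very sparse sequence, then for every probability vector $(w_j)$,
\[
J:=\sum_{i,j}w_iw_jJ_{ij}\geq\frac{b^2}{4(b-1)}.
\]

{\rm (b)} If $T$ is an $m$-score rule with $m<l$, then $J_{ii}+2J_{ij}+J_{jj}\geq4$ for some $i\neq j$.
\end{lem}

{\sc Proof.} (a) Call the very sparse sequence $(V_0,\Delta_0)$. Its delay is at most $2\Delta_0^{-2}y_0$, with $y_0=[b+o(1)]L/V_0$.

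For $0\leq j\leq l$ let $d_j=2(1+1/N)\Delta_j^{-2}y_j$, which is bounded by a power of $N$. Consider the $j$th change at $\nu=1$, with $\mathcal N$ and $\sigma$ uniformly random. By Markov's inequality, $T\leq d_j$ with probability at least $1/(N+1)$. At most $d_j^2$ windows end by time $d_j$. So one of them, of length $k_j\leq d_j$, reaches its threshold with probability at least $N^{-C}$. Put
\[
x_j=k_j\Delta_j^2/2\leq(1+1/N)y_j,\qquad Q_j=Q^{V_j,x_j},\qquad C_0=\min_jC_{k_j},
\]
and let $A=\{\sum_ng(Z^n)\geq C_0\}$. By (\ref{iid}), $\pi(Q_j)\geq N^{-C}$ for every $j$.

Let $k$ be the window length at which $C_0$ is attained. Disjoint windows of length $k$ are independent, so $\gamma\leq E_\infty T\leq k/P(A)$. Thus
\begin{equation}\label{size}
P(A)\leq N^Ce^{-L}.
\end{equation}

Fix $0\leq\lambda\leq1$ and let $\bar Q=\lambda Q_0+(1-\lambda)\sum_{j\geq1}w_jQ_j$. By Lemma \ref{mix}, $\pi(\bar Q)\geq N^{-C}$. With $\epsilon_j=V_j/N$ we can write $\bar Q=\lambda\epsilon_0P^{x_0}+(1-\lambda\epsilon_0)Q'$, where $Q'$ has density $1+U$ and
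\[
U=\frac{1-\lambda}{1-\lambda\epsilon_0}\sum_{j\geq1}w_j\epsilon_ju_{x_j}.
\]
By (\ref{mom}) and (\ref{inner}), $U\geq-o(1)$ and $\frac12NEU^2\leq[(1-\lambda)^2J+o(1)]L$.

Fix $\eta>0$. The number of indices drawn from the component $P^{x_0}$ is binomial with mean $\lambda V_0$. It exceeds $(\lambda+\eta)V_0$ with probability at most $e^{-V_0/C}$, which is smaller than every power of $N$ because $V_0/\log N\to\infty$. Hence we can fix a set of at most $(\lambda+\eta)V_0$ such indices, and their signs, so that the conditional probability of $A$ is still at least $N^{-C}$.

The conditional law is a product of laws $N(\pm\sqrt{2x_0},1)$ and $Q'$. By (\ref{tay}) its likelihood ratio $\Lambda$ satisfies, for $1<\alpha\leq2$,
\[
E\Lambda^\alpha\leq\exp\{\alpha(\alpha-1)L[(\lambda+\eta)b+(1-\lambda)^2J+o(1)]\}.
\]
H\"older's inequality gives $N^{-C}\leq P(A)^{\alpha-1}E\Lambda^\alpha$. Insert (\ref{size}), take logarithms and divide by $(\alpha-1)L$. Letting $N\to\infty$, and then $\alpha\downarrow1$ and $\eta\downarrow0$, we obtain
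\begin{equation}\label{hull}
\lambda b+(1-\lambda)^2J\geq1.
\end{equation}
The choice $\lambda=(2-b)/b$ proves (a).

(b) For each $1\leq j\leq l$ select a window as above, together with one of the $m$ scores. Since $m<l$, two indices $i\neq j$ select the same score, and along a subsequence this pair does not depend on $N$. Apply the rest of the argument to that score and these two alternatives, with $\lambda=0$ and $w_i=w_j=\frac12$. Then (\ref{hull}) is the claim.

\medskip
{\sc Proof of Theorem \ref{t2}.} (a) Suppose that $\max\{1,R(T)\}<R<R_*$. Take any $\Delta\to0$ satisfying (\ref{ass}). The sequence $(\lceil\sqrt L\rceil,\Delta)$ is very sparse. For fixed $x_1,\ldots,x_l>0$ let
\begin{equation}\label{Vj}
V_j=\lceil\sqrt{NL}/\sinh x_j\rceil,\qquad y_j=Rx_j.
\end{equation}
Then $\psi(V_j)\to x_j$ and $(V_j,\Delta)$ is regular. Lemma \ref{nec}(a) applies with $b=R$ and $J_{ij}=K_R(x_i,x_j)$. It gives $4(R-1)\kappa(R)\geq R^2$, contrary to (\ref{Rstar}).

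(b) Along a dense sequence $\psi\sim\sqrt{NL}/V\to0$. Apply Lemma \ref{nec}(a) with $l=1$ and $y_1=(a+\eta)\psi$, so that $J_{11}=(a+\eta)^2$, and let $\eta\downarrow0$.

(c) Letting $b\downarrow1$ in (b) gives $R(T)=\infty$. Suppose that the delay for $V\sim c\sqrt{NL}$ is bounded along a subsequence. Along it, Lemma \ref{nec}(a) applies with a constant $y_1$ and $J_{11}=c^2\sinh^2y_1$. Letting $b\downarrow1$ gives a contradiction.

\section{Proof of Theorem \ref{t3}}

Let $p_0=L/N=e^{-\omega}$ and $c_N=\sqrt{2\delta p_0}$. Write the score (\ref{ell}) as $\ell=\log(1+W)$, where
\[
W=c_Nh+U,\qquad U=p_0f_1+\sqrt{p_0}\,f_2/\log N.
\]
The functions $f_1$ and $f_2$ decrease in $p$ and are bounded below. Hence $U\geq-o(c_N)$ and $\ell\geq-Cc_N$, uniformly in $p$. Let $F(w)=\min\{\log(1+w),1\}$ and $\bar\ell=F(W)\leq\ell$.

\begin{lem}\label{null}
We have $\|\bar\ell-c_Nh\|=o(c_N)$ and $E\bar\ell=-[\delta+o(1)]p_0$.
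\end{lem}

{\sc Proof.} Direct integration gives
\[
E(|U|;p\leq p_0)=O(p_0/\log N),\qquad
E(U^2;p>p_0)\leq Cp_0^2\int_{p_0}^1\frac{dp}{p^2(2-\log p)^4}+\frac{Cp_0}{\log N}=o(p_0).
\]
Also $E(c_N|h|;p\leq p_0)\leq c_N[p_0E(h^2;p\leq p_0)]^{1/2}=o(p_0)$. For $w\geq-\frac12$ we have $F(w)^2\leq|F(w)|\leq2|w|$. The region $p\leq p_0$ therefore contributes $o(p_0)$ to both $E(\bar\ell-c_Nh)^2$ and $E(W-\bar\ell)$.

On the remaining region, $W\mathbf 1_{\{p>p_0\}}/c_N\to h$ in $L^2$, so its square is uniformly integrable. Moreover $W\to0$ in probability. The functions $F(w)/w$ and $[w-F(w)]/w^2$ are bounded on $[-\frac12,\infty)$ and tend to $1$ and $\frac12$ at zero. Hence $\bar\ell/c_N\to h$ in $L^2$ and $E(W-\bar\ell)\sim c_N^2/2=\delta p_0$. As $EW=0$, the lemma follows.

\begin{lem}\label{pow}
Let $S$ be the sum of the scores (\ref{ell}) of $N$ independent normal variables with unit variance, of which $V$ have means $\pm\sqrt{2x}$ and the rest have mean zero. Then $S\geq C_\gamma$ with probability tending to 1, for any $C_\gamma\sim L$, under either of the following conditions.

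{\rm (i)} $\psi=o(\log N)$, $x=O(\psi)$ and $\liminf H(x)/\sinh\psi>(1+\delta)/(2\sqrt\delta)$.

{\rm (ii)} $\liminf\psi/\log N>0$ and $\liminf x/(\psi+\delta L/V)>1$.
\end{lem}

{\sc Proof.} The score is even in $z$, so the signs play no role. Below $\eta>0$ is a sufficiently small constant. Under (i) we have $V=\sqrt{NL}/\sinh\psi$ for $N$ large, and so
\begin{equation}\label{gain}
Vc_N\langle h,u_x\rangle=2\sqrt\delta\,LH(x)/\sinh\psi\geq(1+\delta+\eta)L.
\end{equation}

Case 1: (i) holds and $\psi$ is bounded. Then $Vc_N\|u_x\|=O(L)$. By Lemma \ref{null} and (\ref{gain}), the sum of the truncated scores $\bar\ell$ has mean
\[
NE\bar\ell+V\langle\bar\ell,u_x\rangle\geq[1+\eta+o(1)]L.
\]
Since $|\bar\ell|\leq1$, its variance is at most $N\|\bar\ell\|^2+V\|\bar\ell\|\|u_x\|=O(L)$. Chebyshev's inequality completes this case.

In the remaining cases $\psi\to\infty$, and hence $Vc_N=o(L)$. By Lemma \ref{null} and Chebyshev's inequality, the unaffected streams contribute at least $-\delta L-o_p(L)$ to $S$. It suffices to show that the affected streams contribute at least $(1+\delta+\eta)L-o_p(L)$. Any subset of them contributes at least $-CVc_N=-o(L)$.

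Case 2: (i) holds and $\psi\to\infty$. The function $F$ is nondecreasing, and $F(w)\geq w-C|w|^{3/2}$ for $w\geq-\frac12$. By H\"older's inequality and (\ref{mom}),
\[
E^x|h|^{3/2}\leq[E(1+u_x)^4]^{1/4}\leq e^{3x}=N^{o(1)}.
\]
Since $W\geq c_Nh-o(c_N)$, it follows that $E^x\bar\ell\geq c_N\langle h,u_x\rangle-o(c_N)$. By (\ref{gain}), $VE^x\bar\ell\geq[1+\delta+\eta+o(1)]L$. As $-Cc_N\leq\bar\ell\leq1$, we also have $VE^x\bar\ell^2\leq VE^x\bar\ell+o(L)$. Chebyshev's inequality completes this case.

Under (ii) we may assume that $v/\omega\to\theta^2$, where $\theta\geq0$ and $\theta^2<\frac12$.

Case 3: (ii) holds and $\theta>0$. Put
\[
(\rho,q)=\begin{cases}(\frac12-\theta^2,\ 2-4\theta^2),&\mbox{if }\theta\geq\frac12,\\ ((1-\theta)^2,\ 1),&\mbox{if }\theta<\frac12.\end{cases}
\]
Then $\psi/\omega\to\rho$, $0<\rho<q\leq1$, and
\begin{equation}\label{id}
\theta^2-(\sqrt q-\sqrt\rho)^2=(1-q)/2.
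\end{equation}
Choose $\rho'\in(\rho,q)$ such that $x\geq\rho'\omega$ for $N$ large. Let $\Gamma$ be the set of affected streams with $|Z^n|\geq\sqrt{2q\omega}$. Its size is binomial with mean at least
\[
L\exp\{\omega[\theta^2-(\sqrt q-\sqrt{\rho'})^2+o(1)]\}.
\]
By (\ref{id}), $\#\Gamma\geq Le^{\omega[(1-q)/2+\eta]}$ with probability tending to 1. For $n\in\Gamma$ the p-value is at most $e^{-q\omega}$, and the $f_2$ term gives $\ell\geq e^{-\omega[(1-q)/2+o(1)]}$. So $\Gamma$ contributes at least $Le^{\eta\omega/2}$ with probability tending to 1.

Case 4: (ii) holds and $\theta=0$. Let $y=\omega+(1+\delta)L/V$. Then $y\to\infty$ and $x\geq(1+3\eta)y$ for $N$ large. All but $o_p(V)$ of the affected streams have p-value at most $e^{-(1+2\eta)y}$. For these the $f_1$ term gives
\[
\ell\geq(1+2\eta)y-\omega-2\log[2+(1+2\eta)y]\geq(1+\eta)(1+\delta)L/V.
\]
Summing over them completes the proof of the lemma.

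\medskip
{\sc Proof of Theorem \ref{t3}.} Suppose that $k\in\mathcal K$ and that $x=k\Delta^2/2$ satisfies (i) or (ii). Consecutive disjoint windows of length $k$ starting at $\nu$ are independent of each other and of $\{T\geq\nu\}$. Each reaches the threshold with the same probability $1-o(1)$. Hence $D_N^{(V)}(T_{h,\delta})\leq[1+o(1)]k$. Part (c) is the case $k=1$, where $H(x)=\sinh(\Delta^2/2)$ and $\sinh\psi\to1/c$.

Along a regular sequence, for every constant $R>0$ there is $k\in\mathcal K$ with $k\Delta^2/2\sim R\psi$. For each of the profiles $h_R$, $u_y/\|u_y\|$ and $(z^2-1)/\sqrt2$, the function $H(x)/x$ is nondecreasing. Indeed $H(x)=x$ for the last one, and for the others $H$ is a limit of positive combinations of functions $x\mapsto\sinh^2\sqrt{xy}$. Taking $x\sim(1+\eta)R\psi$ and letting $\eta\downarrow0$, we get two statements for these profiles.

\begin{itemize}
\item[(I)] If $\psi=o(\log N)$ and $\liminf H(R\psi)/\sinh\psi\geq(1+\delta)/(2\sqrt\delta)$, the ratio is at most $R$.
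\item[(II)] If $\liminf\psi/\log N>0$, the ratio is at most $1+\delta$. It is at most 1 if also $L/V=o(\log N)$.
\end{itemize}

For (a), relations (\ref{proj}) and (\ref{Rstar}) give
\[
\frac{H(R_*\psi)}{\sinh\psi}\geq\sqrt{\kappa(R_*)}\geq\frac{R_*}{2\sqrt{R_*-1}}=\frac{1+\delta}{2\sqrt\delta}.
\]
Every subsequence has a further subsequence to which (I) or (II) applies, so $R(T_{h,\delta})\leq R_*$. Equality follows from Theorem \ref{t2}(a).

For (b), along a dense sequence $\psi\to0$ and $H(R\psi)/\sinh\psi\to R$. So (I) applies with $R=b/(2\sqrt{b-1})$. The other claims are (II).

\section{Proof of Theorem \ref{t4}}

{\sc Lower bound.} Fix $0<\eta<1$. For $m$ large let
\[
\tau=(2-\eta)\frac{\log m}m,\qquad R=1+(1-\eta)\frac{\tau^2}{16},\qquad x_j=e^{j\tau}\log m\quad(0\leq j\leq m).
\]
Suppose that an $m$-score rule has $ARL(T)\geq\gamma$ and $R(T)<R$. Apply Lemma \ref{nec}(b) to the $m+1$ alternatives (\ref{Vj}), with $\Delta=1/\log N$. There are two points $x<y$ among the $x_j$ such that
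\begin{equation}\label{pair}
K_R(x,x)+2K_R(x,y)+K_R(y,y)\geq4.
\end{equation}
The following estimates are for $m\to\infty$, uniformly in the pair. Since $x\geq\log m$,
\[
K_R(x,y)\leq[1+O(m^{-2})]\exp\{2(R-1)y-(\sqrt y-\sqrt x)^2\},
\]
and both diagonal terms are at most $[1+O(m^{-2})]e^{2(R-1)y}$. Moreover
\[
(\sqrt y-\sqrt x)^2\geq y(1-e^{-\tau/2})^2\sim y\tau^2/4,\qquad y\tau^2\to0,\qquad m^{-2}=o(y\tau^2).
\]
One quarter of the left side of (\ref{pair}) is therefore at most
\[
\exp\Big\{y\tau^2\Big[\frac{1-\eta}8-\frac18+o(1)\Big]\Big\}<1,
\]
a contradiction. Thus $R_m-1\geq(1-\eta)(2-\eta)^2(\log m)^2/(16m^2)$ for $m$ large. As $R_m$ is nonincreasing, $R_m>1$ for every $m$.

\medskip
{\sc Upper bound.} Let $\tau>0$ be small, $R=\cosh^2(\tau/4)$ and $X=\tau^{-2}\log^2(1/\tau)$. We construct a finite set of profiles such that, for each $x>0$, one of them satisfies
\begin{equation}\label{cover}
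H(Rx)\geq\sinh x.
\end{equation}
For the profile $u_y/\|u_y\|$, this inequality reads $\sinh^2\sqrt{Rxy}\geq\sinh x\,\sinh y$.

Case 1: $0<x\leq1$. Use the points $y=(j-\frac12)\tau$, $1\leq j\leq\lceil1/\tau\rceil$, and choose one with $|x-y|\leq\tau/2$. The function
\[
G(t)=\log\frac{\sinh\sqrt t}{\sqrt t}=\sum_{i\geq1}\log\Big(1+\frac t{\pi^2i^2}\Big)
\]
is concave with $0<G'\leq\frac16$. Hence $G(x^2)+G(y^2)\leq2G(xy)+(x-y)^2/6$. For $\tau$ small it follows that
\[
\sinh x\,\sinh y\leq e^{\tau^2/24}\sinh^2\sqrt{xy}\leq R\sinh^2\sqrt{xy}\leq\sinh^2\sqrt{Rxy}.
\]

Case 2: $1<x\leq X$. Use the points $y=e^{j\tau}$, $0\leq j\leq\lceil\tau^{-1}\log X\rceil$, and choose one with $|\log(x/y)|\leq\tau/2$. Then $(x+y)/2\leq\sqrt{Rxy}$, and $\sinh x\,\sinh y\leq\sinh^2[(x+y)/2]$.

Case 3: $x>X$. Use the single profile $h_{\sqrt R}$. By (\ref{kap}), $\kappa(\sqrt R)\geq(1-1/R)^{1/2}=\tanh(\tau/4)$. By (\ref{proj}),
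\[
H(Rx)\geq\sqrt{\tanh(\tau/4)}\,\sinh(\sqrt R\,x)\geq\sqrt{\tanh(\tau/4)}\,e^{(\sqrt R-1)X}\sinh x.
\]
As $(\sqrt R-1)X\geq\frac1{32}\log^2(1/\tau)$, (\ref{cover}) holds for $\tau$ small.

Let $T$ be the minimum of the rules $T_{h,1}$ over all these profiles, and of one further rule $T_{h,R-1}$ with any one of them. The number of rules is $m(\tau)\sim2\tau^{-1}\log(1/\tau)$ as $\tau\to0$. Add $\log m(\tau)$ to the threshold (\ref{thr}). Then $ARL(T)\geq\gamma$ by the same Bonferroni argument, and the threshold is still asymptotic to $L$. By (\ref{cover}), (I) and (II), $R(T)\leq R$.

For fixed $\eta>0$ and $m$ large, the choice $\tau=(2+\eta)(\log m)/m$ gives $m(\tau)\leq m$. Therefore
\[
R_m-1\leq\sinh^2(\tau/4)\sim(2+\eta)^2\frac{(\log m)^2}{16m^2}.
\]
Letting $\eta\downarrow0$ in the two bounds proves Theorem \ref{t4}.

\begin{thebibliography}{99}

\bibitem{AZ10} E. Abbe and L. Zheng, ``Linear universal decoding for compound channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

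\bibitem{BPS26} B. Bharti, A. Pal and J. Sulam, ``Global sequential testing for multi-stream auditing,'' arXiv:2602.21479, 2026.

\bibitem{Bir54} A. Birnbaum, ``Combining independent tests of significance,'' \emph{J. Amer. Statist. Assoc.}, vol. 49, 1954.

\bibitem{Chan17} H. P. Chan, ``Optimal sequential detection in multi-stream data,'' \emph{Ann. Statist.}, vol. 45, 2017.

\bibitem{CW15} H. P. Chan and G. Walther, ``Optimal detection of multi-sample aligned sparse signals,'' \emph{Ann. Statist.}, vol. 43, 2015.

\bibitem{CABT26} W. Chen, A. Adibi, T. Banerjee and V. Tarokh, ``A mixture-of-experts framework for multi-stream quickest change detection,'' arXiv:2610.20876, 2026.

\bibitem{CWS22} Y. Chen, T. Wang and R. J. Samworth, ``High-dimensional, multiscale online changepoint detection,'' \emph{J. R. Stat. Soc. Ser. B}, vol. 84, 2022.

\bibitem{CN95} I. Csisz\'ar and P. Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.

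\bibitem{EH19} F. Enikeeva and Z. Harchaoui, ``High-dimensional change-point detection under sparse alternatives,'' \emph{Ann. Statist.}, vol. 47, 2019.

\bibitem{GKX24} T. Gong, A. Kipnis and Y. Xie, ``Higher-criticism for sparse multi-stream change-point detection,'' arXiv:2409.15597, 2024.

\bibitem{HK26} T. Halme and V. Koivunen, ``Multi-stream quickest change detection: foundations and recent advances,'' arXiv:2604.18008, 2026.

\bibitem{Hu} S. Hu, J. Huang, H. Chen and H. P. Chan, ``Likelihood scores for sparse signal and change-point detection,'' arXiv:2105.07137, 2021.

\bibitem{Huang} J. Huang, ``Optimal sequential detection by sparsity likelihood,'' arXiv:2306.00343, 2023.

\bibitem{IS03} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{Lai95} T. L. Lai, ``Sequential changepoint detection in quality control and dynamical systems,'' \emph{J. R. Stat. Soc. Ser. B}, vol. 57, 1995.

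\bibitem{LGS21} H. Liu, C. Gao and R. J. Samworth, ``Minimax rates in sparse, high-dimensional change point detection,'' \emph{Ann. Statist.}, vol. 49, 2021.

\bibitem{Mei10} Y. Mei, ``Efficient scalable schemes for monitoring a large number of data streams,'' \emph{Biometrika}, vol. 97, 2010.

\bibitem{XS13} Y. Xie and D. Siegmund, ``Sequential multi-sensor change-point detection,'' \emph{Ann. Statist.}, vol. 41, 2013.

\end{thebibliography}

\end{document}
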